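# A Superpolynomial Lower Bound for Causal Order Discovery in Diamond Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order in which an unknown quantum comb reads its inputs and releases its outputs can be sought with black-box queries. Bai, Wu, Zhu, Hayashi and Chiribella stated a query bound for this task that is polynomial in the number $n$ of wires and in the memory dimension, with the error measured on Choi states. We prove that no such bound holds in diamond norm. For combs on $n$ qubit wires with a memory of dimension $n$, finding an order with any diamond-norm error below 1 takes $n^{\Omega(\log n/\log\log n)}$ queries. The bound is unconditional and allows adaptive, entangled queries. We complement it with two upper bounds for polynomial memory dimension, both on queries and not on running time. If the true order lies on a given list of polynomial length, polynomially many queries suffice. For qubit combs that preserve the computational basis and record only a classical value and a sign, a class containing our hard instances, $n^{O(\log^2 n)}$ queries find an exact order. On this class the query complexity is therefore quasi-polynomial and not polynomial.

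## I. Introduction

A quantum network often has to be used without a description of its internal structure. One of the first things a user needs is an order of the inputs and outputs in which no input affects an earlier output. If other parties choose the inputs, this order should be reliable on every input, and the appropriate measure of error is the diamond norm.

Processes with such an order are quantum combs [3]. Ref. [4] finds the causal order from a full classical description of the process, and Ref. [5] gives optimal error rates for testing certain basic causal hypotheses. The black-box problem with many wires was introduced by Bai, Wu, Zhu, Hayashi and Chiribella [1]. Their main theorem states a query bound polynomial in the number of wires and in the memory dimension, with error measured by the trace distance between Choi states. They note that this distance does not control the diamond norm, and they obtain a diamond-norm guarantee for combs without memory. Their later treatment [2] seeks exact orders under the assumption that every nonzero correlation tested in the Choi state exceeds a threshold. This leaves open whether a small memory alone permits efficient discovery in diamond norm.

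For channels with no promised structure, diamond-norm testing and tomography are known to be expensive [6–8]. The closest result is that of Ref. [6], which shows that testing identity to a fixed channel in diamond norm needs exponentially many queries in the number of input qubits. These bounds do not settle the question, because their hard channels are not constrained to be combs with a small memory. A comb that recognizes a secret input must store its progress, and the stored information dephases the wires in a way that the experimenter can follow.

In this article, we show that the answer is negative. We construct one fixed dephasing channel that is compatible with every order of its wires, and whose memory can recognize superpolynomially many mutually exclusive passwords, each in a different order. Flipping a sign on one password changes nothing else, yet it rules out most causal orders. We also show that the unknown order is the source of this difficulty, and that the superpolynomial cost cannot be raised beyond quasi-polynomial within the class of our examples.

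## II. Preliminaries

We consider channels $\mathcal C$ with inputs $A_1,\dots,A_n$ and outputs $B_1,\dots,B_n$, all of dimension $d_A$. An *order* is a sequence of teeth $(A_{\sigma(1)},B_{\pi(1)}),\dots,(A_{\sigma(n)},B_{\pi(n)})$. A channel is a comb in this order if and only if, for every $k$, its marginal on the first $k$ outputs depends only on the first $k$ inputs [3]. We use the promise of Ref. [1].

**Assumption 1.** In some order, $\mathcal C$ is realized as follows. A memory $M$ of dimension $d_M$ starts in a pure state, the $k$-th tooth is a unitary from $A_{\sigma(k)}M$ to $B_{\pi(k)}M$, and $M$ is finally discarded.

**Definition 1.** An order is *$\varepsilon$-correct* for $\mathcal C$ if some comb $\mathcal D$ in that order, with any memory, satisfies $\|\mathcal C-\mathcal D\|_\diamond\le\varepsilon$.

A query is one use of $\mathcal C$. Algorithms may use arbitrary ancillas, quantum memory and computation between queries. Logarithms are in base 2.

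We say that $A_u$ *signals perfectly* to a set $T$ of outputs if, for some fixed state of the other inputs, feeding $|0\rangle$ and $|1\rangle$ into $A_u$ gives orthogonal states on $T$.

**Lemma 1.** If $A_u$ signals perfectly to $T$ and $\varepsilon<1$, no $\varepsilon$-correct order has all of $T$ in teeth strictly before $A_u$.

*Proof.* A comb $\mathcal D$ in such an order gives the same state on $T$ for both inputs. The two states given by $\mathcal C$ are at trace-norm distance 2, so $2\le 2\|\mathcal C-\mathcal D\|_\diamond$. ∎

All the qubit channels constructed below map each basis state $|x\rangle\langle x|$ to itself. For such channels $A_w$ signals perfectly to $B_w$, so in an $\varepsilon$-correct order with $\varepsilon<1$ no $B_w$ precedes $A_w$. Summing the positions over $w$ forces $\sigma=\pi$. We then speak simply of an order of the wires $w$.

## III. Lower bound for general causal order discovery

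Fix integers $h,\ell\ge1$ and put $K=h\ell$. The wires are qubits labelled by triples
$$w=(j,t,b),\qquad 1\le j\le h,\quad 1\le t\le 2^\ell-1,\quad b\in\{0,1\}.$$
We call $j$ the *row* and $t$ the *weight*. The *twin* $\bar w$ of $w$ has the same row and weight and the other value of $b$.

The memory holds one counter per row and a single accumulator shared by all rows. Its basis is the group
$$\Gamma=\mathbb Z_{\ell+1}^{\,h}\times\mathbb Z_{K2^\ell}.$$
Wire $w=(j,t,b)$ is assigned $g_w=(e_j,t)\in\Gamma$, where $e_j$ is the $j$-th unit vector. Put $f(x)=\sum_w x_wg_w$. The reference channel $\mathcal C_0$ applies
$$|x\rangle\mapsto|x\rangle|f(x)\rangle$$
and discards the second register. It is a comb in every order of the wires, with teeth $|x_w\rangle|\gamma\rangle\mapsto|x_w\rangle|\gamma+x_wg_w\rangle$.

A *secret* $s=(\theta,c)$ consists of thresholds $\theta_1,\dots,\theta_h\in\{0,\dots,2^\ell-1\}$ and bits $c_{j,a}$, for $1\le j\le h$ and $0\le a<\ell$. Write $\theta_{j,a}$ for the binary digits of $\theta_j$. A binary search for $\theta_j$ compares it with the $\ell$ distinct numbers
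$$t_{j,a}=2^a+\sum_{a'>a}\theta_{j,a'}2^{a'},$$
and $t_{j,a}>\theta_j$ exactly when $\theta_{j,a}=0$. The secret selects the $K$ wires
$$S=\{(j,\,t_{j,a},\,c_{j,a}):1\le j\le h,\ 0\le a<\ell\}.$$
Its *password* $\xi\in\{0,1\}^S$ has $\xi_{(j,t,b)}=1$ if $t>\theta_j$, and $0$ otherwise.

Let $\Lambda_s$ project onto the basis states with $x_S=\xi$, and define
$$O_s=I-2\Lambda_s,\qquad \mathcal C_s(\rho)=\mathcal C_0(O_s\rho O_s). \tag{1}$$

The password has $h\ell$ bits, while the memory has only $O(\ell+h\log(\ell+1))$ qubits. The memory nevertheless recognizes it exactly.

**Lemma 2.** For $x\in\{0,1\}^S$, one has $\sum_{w\in S}x_wg_w=\sum_{w\in S}\xi_wg_w$ only if $x=\xi$. Consequently $\mathcal C_s$ satisfies Assumption 1 with memory dimension $|\Gamma|$, in any order that starts with $S$.

*Proof.* The set $S$ has $\ell$ wires in each row and total weight below $K2^\ell$. Neither the counters nor the accumulator wrap around, so the equality holds over the integers. Subtracting $\theta_j+\frac12$ times the $j$-th counter from the accumulator, for every $j$, gives
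$$\sum_{w=(j,t,b)\in S}(\xi_w-x_w)\left(t-\theta_j-\tfrac12\right)=0.$$
Every term with $x_w\ne\xi_w$ is strictly positive. Hence $x=\xi$.

To realize $\mathcal C_s$, run the teeth of $\mathcal C_0$ with $S$ first. In the last tooth of $S$, also flip the sign of the memory state $|\sum_{w\in S}\xi_wg_w\rangle$. ∎

Next, no input state is likely to contain the password.

**Lemma 3.** For a uniformly random secret, $\mathbb E_s\Lambda_s\le2^{-K}I$.

*Proof.* Fix $c$ and take $\theta\ne\theta'$. Choose a row $j$ in which they differ, and let $a$ be the highest digit at which $\theta_j$ and $\theta'_j$ differ. Both secrets select the wire $(j,t_{j,a},c_{j,a})$, and their passwords disagree on it. Thus the $2^K$ projectors $\Lambda_{(\theta,c)}$ with this $c$ are mutually orthogonal, and their sum is at most $I$. ∎

Finally, the sign flip creates perfect signals that constrain the order.

**Lemma 4.** Let $\varepsilon<1$. Any fixed order is $\varepsilon$-correct for at most a fraction $(K+1)2^{-K}$ of the channels $\mathcal C_s$.

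*Proof.* Take distinct $u,w\in S$, and note that $\bar w\notin S$. Feed $(|01\rangle+|10\rangle)/\sqrt2$ into $w\bar w$, the password bits into $S\setminus\{u,w\}$, and zeros into the other wires except $u$. Since $g_w=g_{\bar w}$, the channel $\mathcal C_0$ does not dephase the superposition.

If $x_u\ne\xi_u$, the state on $w\bar w$ is unchanged. If $x_u=\xi_u$, exactly one of its two terms changes sign, which gives an orthogonal state. So $A_u$ signals perfectly to $\{B_w,B_{\bar w}\}$.

Now take an $\varepsilon$-correct order, and let $u$ be the last wire of $S$ in it. Every other $w\in S$ precedes $u$, so by Lemma 1 its twin follows $u$. Therefore all but at most one of the wires of $S$ precede their twins. For a fixed order and fixed $\theta$, at most $K+1$ of the $2^K$ choices of $c$ have this property. ∎

These lemmas give our main result, whose proof is in Appendix A.

**Theorem 1.** Let $0\le\varepsilon<1$ and $d_A=2$. Suppose that $m=\min\{n,d_M\}$ exceeds a universal constant and that $d_M\le2^{\sqrt n}$. Any algorithm that outputs an $\varepsilon$-correct order with probability at least $2/3$, for every comb satisfying Assumption 1, needs
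$$T_{\rm query}\ \ge\ d_M^{\,\Omega(\log m/\log\log m)} \tag{2}$$
queries in the worst case. More precisely, an algorithm making $q$ queries to $\mathcal C_s$, with $s$ uniformly random, succeeds with probability at most
$$\big(2q+\sqrt{K+1}\big)^2\,2^{-K}. \tag{3}$$

For $d_M=n$, Eq. (2) reads $n^{\Omega(\log n/\log\log n)}$. It is already superpolynomial in $n$ for a memory of $\omega(\sqrt{\log n\log\log n})$ qubits.

The same instances are trivial in the distance of Ref. [1]. The password has probability $2^{-K}$ in the maximally mixed state, so the Choi states satisfy $\|C_s-C_0\|_1\le4\cdot2^{-K/2}$. Every order of the wires is thus correct to this precision on Choi states.

The use of binary search to produce mutually exclusive labellings comes from mistake-bound learning [10]. Running many searches against shared weights is in the spirit of the lower bounds for learning threshold gates [11]. The step that makes it useful here is Lemma 2: a small reversible memory, whose final content does not depend on the secret, can check the answers of all the searches exactly.

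## IV. Causal order discovery under additional assumptions

### A. A list of candidate orders

We first show that a password cannot be hidden in a comb whose order is known.

Fix an order, label the wires accordingly, and let $\mathsf U$ be the set of combs satisfying Assumption 1 in this order. For a state $\rho$ of all the inputs, let $\rho_k$ be its marginal on the first $k$ inputs, and put
$$\omega_k=\tfrac12\left(\rho_k+\rho_{k-1}\otimes I/d_A\right),\qquad k=1,\dots,n.$$
Feed a fixed purification of $\omega_k$ into the first $k$ inputs and $|0\rangle$ into the rest, and discard the last $n-k$ outputs. Let $\Omega_{\mathcal C}(\rho)$ be the tensor product of the $n$ resulting states. One copy costs $n$ queries.

**Algorithm 1** (learning in a given order, with parameters $\eta,\delta,J$). Let $\tau^{(1)}$ be maximally mixed. For $j=1,\dots,J$:

1. Let $\rho$ be the average of $\tau^{(1)},\dots,\tau^{(j)}$. Using copies of $\Omega_{\mathcal C}(\rho)$, select $\hat{\mathcal C}\in\mathsf U$ with $\|\Omega_{\hat{\mathcal C}}(\rho)-\Omega_{\mathcal C}(\rho)\|_1\le\delta/2$.
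2. Look for $\mathcal C'\in\mathsf U$ with $\|\Omega_{\mathcal C'}(\rho)-\Omega_{\hat{\mathcal C}}(\rho)\|_1\le\delta/2$ and $\|\mathcal C'-\hat{\mathcal C}\|_\diamond>2\eta$. If there is none, return $\hat{\mathcal C}$.
3. Otherwise, let $\tau^{(j+1)}$ be the input marginal of a pure state attaining $\|\mathcal C'-\hat{\mathcal C}\|_\diamond$.

Each unsuccessful round explores a new direction in the memory of the true comb, and there are few such directions. Running the algorithm on each candidate order gives the following theorem, proved in Appendix B.

**Theorem 2.** Suppose a list of $L$ orders is given, and $\mathcal C$ satisfies Assumption 1 in one of them. For $0<\varepsilon,\kappa<1$, a total of
$$L^2\,\mathrm{poly}\big(n,d_A,d_M,1/\varepsilon,\log(L/\kappa)\big)$$
queries suffices to output, with probability at least $1-\kappa$, an order from the list and a comb $\hat{\mathcal C}$ in that order with $\|\mathcal C-\hat{\mathcal C}\|_\diamond\le\varepsilon$.

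A polynomial dependence on $L$ is necessary. The channels $\mathcal C_s$ come with a list of $L\le4^K$ orders, one per secret, and Eq. (3) requires $\Omega(L^{1/4})$ queries.

The two theorems also separate tomography with known and unknown order. With the order known it takes polynomially many queries. With the order unknown it obeys Eq. (2), since an estimate of $\mathcal C$ with diamond-norm error below $1/2$ determines an $\varepsilon$-correct order for some $\varepsilon<1$.

### B. Combs that keep a classical record

One might hope to raise Eq. (2) to an exponential bound by replacing $\Gamma$ with another group, or with a more elaborate reversible automaton. This is impossible.

**Assumption 2.** The wires are qubits, and there is a function $\psi:\{0,1\}^n\to\{\pm|1\rangle,\dots,\pm|d_M\rangle\}$ such that $\mathcal C$ applies $|x\rangle\mapsto|x\rangle|\psi(x)\rangle$ and discards the second register.

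The channels $\mathcal C_s$ satisfy this assumption. Under it, the overlap $G(x,y)=\langle\psi(x)|\psi(y)\rangle\in\{0,\pm1\}$ is easy to measure: for $x\neq y$, the state $(|x\rangle+|y\rangle)/\sqrt2$ survives the channel with probability $(1+G(x,y))/2$.

The task is then to find inputs that reach every memory state at every cut of the unknown order. We do this by keeping one representative for each state, and compressing the partially specified representatives with a theorem of Alon, Hanneke, Holzman and Moran [14]. The proof is in Appendix C.

**Theorem 3.** Under Assumptions 1 and 2, with $n,d_M\ge2$ and $0<\kappa\le1/2$, an order in which $\mathcal C$ is exactly a comb can be found with probability at least $1-\kappa$ using
$$T_{\rm query}=n^{O(\log n\,\log d_M)}\log(1/\kappa)$$
queries.

## V. Discussion

In this article, we showed that a small memory does not suffice for efficient causal order discovery in diamond norm. For combs that keep a classical record, with $n\le d_M\le2^{\sqrt n}$ and any error below 1, the optimal number of queries satisfies
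$$d_M^{\,\Omega(\log n/\log\log n)}\ \le\ T_{\rm query}\ \le\ d_M^{\,O(\log^2n)}.$$
A polynomial guarantee therefore needs something more, such as a much smaller memory, a short list of candidate orders, or a weaker measure of error. The hard instances are not cases of weak signalling. The signals that constrain their order are perfect, and only the inputs that reveal them are hard to find.

Two questions remain open. The exponents above differ by a factor of about $\log n$. Also, Theorem 3 relies on the memory taking finitely many values, and we have no quasi-polynomial upper bound for general combs under Assumption 1. An exponential lower bound, if one exists, must use combs outside Assumption 2.

## Appendix A: Proof of Theorem 1

We use the hybrid argument of Ref. [9]. By Eq. (1), a query to $\mathcal C_s$ is a call to $O_s$ followed by a channel independent of $s$. After purification, the algorithm is a sequence of fixed isometries interleaved with $q$ calls to $O_s$, followed by a measurement of its answer.

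Let $\phi_s$ be its final state. Let $\phi_0$ be the final state when every call is replaced by the identity, and let $\chi_i$ be the state before the $i$-th call in that run. Replacing the calls one at a time gives
$$\|\phi_s-\phi_0\|\le\sum_{i=1}^q\|(O_s-I)\chi_i\|=2\sum_{i=1}^q\|\Lambda_s\chi_i\|.$$
The states $\chi_i$ do not depend on $s$. By Minkowski's inequality and Lemma 3,
$$\big(\mathbb E_s\|\phi_s-\phi_0\|^2\big)^{1/2}\le2q\,2^{-K/2}.$$

Let $P_s$ project onto the answers that are $\varepsilon$-correct for $\mathcal C_s$. Since $\phi_0$ does not depend on $s$, Lemma 4 gives $\mathbb E_s\|P_s\phi_0\|^2\le(K+1)2^{-K}$. Therefore
$$\big(\mathbb E_s\|P_s\phi_s\|^2\big)^{1/2}\le\big(\sqrt{K+1}+2q\big)2^{-K/2},$$
which is Eq. (3). For large $K$, success probability $2/3$ thus requires $q\ge2^{K/3}$.

It remains to choose the parameters. Take
$$\ell=\left\lfloor\tfrac14\log m\right\rfloor,\qquad h=\left\lfloor\frac{\log d_M}{4\log(\ell+1)}\right\rfloor.$$
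For large $m$ both are at least 1, because $\log d_M\ge4\ell\ge4\log(\ell+1)$. Using $h\ell\le(\ell+1)^h$, the memory dimension is
$$|\Gamma|=(\ell+1)^h\,h\ell\,2^\ell\le(\ell+1)^{2h}2^\ell\le d_M^{3/4}.$$
The number of wires is at most $2h2^\ell\le\frac12\sqrt n\cdot n^{1/4}\le n$.

We pad to exactly $n$ wires by adding wires with $g_w=0$, and to memory dimension $d_M$ by adding unused basis states. Lemmas 2–4 are unaffected. Finally, $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $\ell+1\le\log m$, so
$$K=h\ell\ \ge\ \frac{\log d_M\,\log m}{64\log\log m}.$$
This proves Eq. (2). ∎

## Appendix B: Proof of Theorem 2

Write $d=d_A$ and $r=d_M$. Fix a realization of $\mathcal C\in\mathsf U$ with teeth $U_1,\dots,U_n$. We may take the initial memory state to be $|0\rangle$.

Let $V_k$ be the isometry of the first $k$ teeth, so that $V_0=|0\rangle$ and $V_k=U_kV_{k-1}$, with identities on other systems omitted. The memory state after $k$ teeth is
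$$\mu_k(\rho)=\operatorname{Tr}_{B_1\dots B_k}V_k\rho_kV_k^\dagger.$$
We write $\|X\|_\omega=(\operatorname{Tr}X\omega X^\dagger)^{1/2}$.

**Lemma 5.** Let $\mathcal C,\mathcal C'\in\mathsf U$ satisfy $\|\Omega_{\mathcal C}(\rho)-\Omega_{\mathcal C'}(\rho)\|_1\le\delta$. Let $\tau$ be an input state such that the memory states of $\mathcal C$ obey
$$\mu_k(\tau)\le J\mu_k(\rho)+\lambda I,\qquad k=0,\dots,n-1.$$
Then on any purification of $\tau$, the outputs of $\mathcal C$ and $\mathcal C'$ differ by at most $2nd\sqrt{8J\delta+4\lambda r}$ in trace norm.

*Proof.* Primes refer to $\mathcal C'$. The $k$-th factors of the two states $\Omega$ are within $\delta$ in trace norm, and each is purified by the memory after $k$ teeth. By Uhlmann's theorem and the Fuchs–van de Graaf inequality, there is a unitary $W_k$ on $M$ such that
$$X_k:=W_kV_k-V'_k\quad\text{satisfies}\quad\|X_k\|_{\omega_k}^2\le\delta.$$
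Set $W_0=I$ and $X_0=0$. By the definition of $\omega_k$, both $\|X_k\|^2_{\rho_k}$ and $\|X_k\|^2_{\rho_{k-1}\otimes I/d}$ are at most $2\delta$.

The operator $E_k=W_kU_k-U'_kW_{k-1}$ acts on $MA_k$, has operator norm at most 2, and satisfies
$$X_k=E_kV_{k-1}+U'_kX_{k-1}. \tag{4}$$
Evaluating Eq. (4) on $\rho_{k-1}\otimes I/d$ gives
$$\|E_k\|^2_{\mu_{k-1}(\rho)\otimes I/d}\le\big(2\sqrt{2\delta}\big)^2=8\delta.$$

Now feed in $\tau$, and let $\nu$ be the state of $MA_k$ just before the $k$-th tooth. Averaging $\nu$ over conjugation by the $d^2$ Weyl operators on $A_k$ gives $\mu_{k-1}(\tau)\otimes I/d$. One of these operators is the identity, so $\nu\le d^2\mu_{k-1}(\tau)\otimes I/d$. The hypothesis on $\tau$ yields
$$\|E_k\|_\nu^2\le d^2(8J\delta+4\lambda r).$$
By Eq. (4), $\|X_k\|_{\tau_k}\le\|E_k\|_\nu+\|X_{k-1}\|_{\tau_{k-1}}$. Hence $\|X_n\|_\tau\le nd\sqrt{8J\delta+4\lambda r}$.

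The trace-norm distance between two pure states is at most twice the distance between their vectors. Discarding $M$ removes $W_n$ and proves the claim. ∎

*Proof of Theorem 2.* Set $\eta=\varepsilon/10$ and $\lambda=\eta^2/(32n^2d^2r)$. Choose an integer $J=O(nr\log(nr/\lambda))$ with
$$J-1>nr\log(1+J/\lambda), \tag{5}$$
and set $\delta=\eta^2/(64n^2d^2J)$. The bound in Lemma 5 then equals $\eta$.

Step 1 of Algorithm 1 uses the following consequence of Theorem 1.5 of Ref. [12]. Given $N$ known states, and copies of an unknown state within trace distance $\gamma$ of one of them, one can select a state within trace distance $4.01\gamma$ of the unknown one. For failure probability $\kappa'$, this takes $\mathrm{poly}(\log N,1/\gamma,\log(1/\kappa'))$ copies.

Take $\gamma=\delta/20$, and discretize each tooth to operator-norm accuracy $\gamma/n^2$. The resulting states $\Omega$ form a $\gamma$-net in trace distance, with $\log N=O(nd^2r^2\log(n/\gamma))$. So step 1 takes polynomially many queries and succeeds with high probability whenever $\mathcal C\in\mathsf U$.

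Assume that $\mathcal C\in\mathsf U$ and that every selection succeeds. If the algorithm returns $\hat{\mathcal C}$, then $\|\mathcal C-\hat{\mathcal C}\|_\diamond\le2\eta$, because $\mathcal C$ was among the channels examined in step 2.

To see that it does return, we use the determinant potential familiar from linear bandits [13]. Put
$$\Sigma_k^{(j)}=\lambda I+\sum_{i\le j}\mu_k(\tau^{(i)}).$$
Suppose round $j$ does not return. Then one of $\hat{\mathcal C}$ and $\mathcal C'$ differs from $\mathcal C$ by more than $\eta$ on a purification of $\tau^{(j+1)}$, although both have $\Omega$ within $\delta$ of $\Omega_{\mathcal C}(\rho)$. Since $\Sigma_k^{(j)}\le J\mu_k(\rho)+\lambda I$, Lemma 5 shows that
$$\mu_k(\tau^{(j+1)})\not\le\Sigma_k^{(j)}\quad\text{for some }k.$$
For this $k$ the determinant of $\Sigma_k$ at least doubles, and the other determinants do not decrease. If no round returns, we get
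$$2^{J-1}\lambda^{nr}\le\prod_{k=0}^{n-1}\det\Sigma_k^{(J)}\le(\lambda+J)^{nr},$$
contradicting Eq. (5).

Run Algorithm 1 for each of the $L$ orders, with the same query budget. This gives at most $L$ combs, one of which, $\hat{\mathcal C}_*$, is within $2\eta$ of $\mathcal C$. For each pair of returned combs, take a one-query test whose acceptance probabilities on the two differ by half their diamond distance. Estimate its acceptance probability on $\mathcal C$ to within $\eta$.

Output any comb $\hat{\mathcal C}$ whose predictions are within $2\eta$ of all these estimates. The comb $\hat{\mathcal C}_*$ qualifies, so one exists. The test for the pair $\hat{\mathcal C},\hat{\mathcal C}_*$ shows that $\|\hat{\mathcal C}-\hat{\mathcal C}_*\|_\diamond\le8\eta$. Hence $\|\mathcal C-\hat{\mathcal C}\|_\diamond\le10\eta=\varepsilon$. A union bound over the selections and estimates completes the proof. ∎

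## Appendix C: Proof of Theorem 3

A *partial word* on $[N]$ is a binary word defined on a subset of $[N]$. A family $H$ of partial words *shatters* a set $Z$ if every word on $Z$ is a restriction of a member of $H$. The next lemma and its proof are due to Alon, Hanneke, Holzman and Moran [14]. We include the proof for completeness.

**Lemma 6.** If $H$ shatters no set of size $v$, there is a set of at most $(N+1)^{v\log(N+1)}$ full words that contains an extension of every member of $H$.

*Proof.* Let $\operatorname{sh}(H)\le(N+1)^v$ be the number of shattered sets. Let $H_{i,b}$ consist of the members with value $b$ at position $i$. Then
$$\operatorname{sh}(H)\ge\operatorname{sh}(H_{i,0})+\operatorname{sh}(H_{i,1}).$$
Indeed, a set shattered by either subfamily avoids $i$ and is shattered by $H$. If it is shattered by both, $H$ also shatters its union with $\{i\}$.

To extend $u\in H$, scan the positions in turn, starting with $H'=H$. At position $i$, predict the value $b$ maximizing $\operatorname{sh}(H'_{i,b})$, with ties broken towards 0. If $u_i$ is defined and differs from the prediction, write $u_i$ and replace $H'$ by $H'_{i,u_i}$. Otherwise write the prediction.

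Each correction at least halves $\operatorname{sh}(H')$, and $H'$ always contains $u$. So there are at most $v\log(N+1)$ corrections. Their positions determine the word written. ∎

Let $F$ be a function on $\{0,1\}^N$. Call $S\subseteq[N]$ a *cut* of $F$ if the following holds: for any $x,y$ that agree outside $S$, flipping a bit outside $S$ in both words does not change whether $F(x)=F(y)$.

**Lemma 7.** Suppose $F$ takes at most $R\ge2$ values and has an unknown chain of cuts $\emptyset=S_0\subset\dots\subset S_N=[N]$ with $|S_k|=k$. Then $(N+1)^{O(\log(N+1)\log R)}$ tests of the form "$F(x)=F(y)$?" suffice to find a set of inputs on which $F$ takes all its values.

*Proof.* Give a partial word $u$ the cost $\sum_i2^iu_i$. Distinct words on the same domain have distinct costs. Two words on a cut $S$ are *equivalent* if they give the same value of $F$ when completed in the same way. By the definition of a cut, the choice of completion is irrelevant.

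Call a word on $S$ *least* if it has the smallest cost in its class. A least word on $S_{k+1}$ restricts to a least word on $S_k$, since a cheaper equivalent restriction could otherwise be substituted.

Let $v=\lfloor\log R\rfloor+1$. We construct sets $Q_k$ of at most $(N+1)^{v\log(N+1)}$ full words, such that $Q_k$ contains an extension of every least word on $S_k$. We start with $Q_0=\{0^N\}$, and $Q_N$ is the required output.

Given $Q_k$, let $Q'$ consist of its words and all their single-bit flips. Then $Q'$ contains an extension of every least word on $S_{k+1}$. We compress $Q'$ in three steps. Write $[a,z]_Y$ for the word equal to $a$ on $Y$ and to $z$ elsewhere.

*Step 1: enlarge each small set.* For each $Z\subseteq[N]$ of size $v$, start with $Y=Z$. Look for $a,b,z\in Q'$ such that exactly one of
$$F([a,z]_Y)=F([b,z]_Y),\qquad F([a,0]_Y)=F([b,0]_Y) \tag{6}$$
holds. If there are such words, change $z$ to $0$ one bit at a time. This finds a position $i\notin Y$ whose flip changes the outcome of the equality test. Every cut containing $Y$ must contain $i$, so add $i$ to $Y$ and repeat.

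After at most $N$ additions, the two statements in Eq. (6) are equivalent for all $a,b,z\in Q'$. Moreover, $Y$ is contained in every cut that contains $Z$.

*Step 2: list the allowed patterns.* Group the words $a\in Q'$ by the value of $F([a,0]_Y)$. From each group, choose a word whose restriction to $Y$ has the smallest cost. Let $P_Z$ be the set of restrictions of the chosen words to $Z$. Then $|P_Z|\le R<2^v$.

We claim that if $u$ is least on $S_{k+1}$ and $Z\subseteq S_{k+1}$, then $u|_Z\in P_Z$. Take $z\in Q'$ extending $u$, and let $a$ be the word chosen from the group of $z$. Step 1, with $b=z$, gives $F([a,z]_Y)=F(z)$. Since $Y\subseteq S_{k+1}$, the restriction of $[a,z]_Y$ to $S_{k+1}$ is equivalent to $u$. It costs no more than $u$, so it equals $u$. Hence $u|_Z=a|_Z\in P_Z$.

*Step 3: compress.* Let $H$ be the family of all partial words whose restriction to each $v$-element subset $Z$ of their domain lies in $P_Z$. This family is computed without knowing the chain. It contains every least word on $S_{k+1}$, and it shatters no set of size $v$. Lemma 6 now supplies $Q_{k+1}$.

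There are $N$ stages. Each treats at most $N^v$ sets $Z$, and each set takes $\mathrm{poly}(N,|Q'|)$ tests. This gives the stated bound. ∎

*Proof of Theorem 3.* Assume first that $G$ can be evaluated without error. For a set $S$ of wires, the marginal of $\mathcal C$ on the outputs in $S$ acts as
$$|u\alpha\rangle\langle u'\alpha'|\ \mapsto\ \delta_{\alpha\alpha'}\,G(u\alpha,u'\alpha)\,|u\rangle\langle u'|,$$
where $u,u'$ are words on $S$, and $\alpha,\alpha'$ are words on its complement.

Call $S$ *closed* if $G(u\alpha,u'\alpha)$ never depends on $\alpha$. By the formula above, $\mathcal C$ is a comb in an order of the wires exactly when every prefix of that order is closed. By Assumption 1 and the remark after Lemma 1, there is a chain of closed sets $\emptyset=T_0\subset\dots\subset T_n=[n]$ with $|T_k|=k$.

The intersection of two closed sets is closed. Indeed, two words that agree outside the intersection agree outside each of the sets, and any wire outside the intersection lies outside one of them. Intersecting a nonempty closed set $W$ with the chain $T_k$ therefore shows that $W\setminus\{j\}$ is closed for some $j\in W$.

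We can thus build a valid order from the end, starting with $W=[n]$. It suffices to decide whether $W\setminus\{j\}$ is closed, given that $W$ is.

For $x\in\{0,1\}^{W\setminus\{j\}}$, write $xb$ for the word with value $b$ on wire $j$ and zeros outside $W$. Since $W$ is closed, $W\setminus\{j\}$ is closed if and only if
$$G(x0,y0)=G(x1,y1)\quad\text{for all }x,y. \tag{7}$$

Define $F(x)=(\psi(x0),\psi(x1))$. This function takes at most $4d_M^2$ values. One has $F(x)=F(y)$ exactly when $G(x0,y0)=G(x1,y1)=1$, so an equality test costs two evaluations of $G$.

Each set $T_k\cap(W\setminus\{j\})$ is a cut of $F$. To see this, let $x,y$ agree outside it. Then $xb$ and $yb$ agree outside $T_k$, so flipping a common bit outside $T_k$ preserves $G(xb,yb)$ for both values of $b$. After removing repetitions, these cuts form a chain as required by Lemma 7.

Lemma 7 now finds inputs representing every value of $F$. Condition (7) depends on $x,y$ only through $F(x)$ and $F(y)$, so it suffices to check it on these representatives.

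The whole order takes at most $n^2$ such decisions, and hence $n^{O(\log n\log d_M)}$ evaluations of $G$. Each evaluation distinguishes the survival probabilities $0$, $1/2$ and $1$. Repeating each experiment $O(\log^2n\log d_M+\log(1/\kappa))$ times makes all the evaluations correct with probability at least $1-\kappa$. ∎
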